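# Finding the posterior in a graph: Exact Thompson sampling for sequential search-and-stop

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly searches a directed acyclic graph for an object drawn from an unknown distribution, and may abandon a search at any time. The natural Bayesian model puts a Dirichlet prior on that distribution. Unsuccessful searches break conjugacy, and Perrault, Perchet and Valko (2019) left open whether the posterior can be handled efficiently. We show that it can be sampled *exactly in expected polynomial time*, for arbitrary searches, and even when it is not log-concave. If the prior allows the object to be absent, this holds after every history. Otherwise it holds on average over the prior, for every policy. Both results follow from one inequality: up to a quadratic factor, the posterior is dominated by the law of normalized independent Gamma variables, whose rates solve a convex program. When the object may be absent and costs are known, the resulting Thompson sampling policy has Bayesian regret *polylogarithmic in the budget*, on every graph and without any gap assumption.

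## 1 Introduction

In *sequential search-and-stop* (Perrault et al., 2019), each round places a hider at a random vertex of a directed acyclic graph (DAG) with $n$ vertices. The agent pays to examine vertices, in an order compatible with the DAG, until it finds the hider or gives up. It does not know the hider distribution $\mathbf w$ and wants to find as many hiders as it can within a budget $B$.

Perrault et al. estimate each coordinate of $\mathbf w$ separately. They close by proposing Thompson sampling with one Dirichlet prior on the whole vector, and they identify the obstacle. A failed search only reveals a set $S$ containing the hider, so after $m$ failures the posterior density is proportional to

$$\prod_i w_i^{a_i-1}\ \prod_{j=1}^m\ \sum_{i\in S_j}w_i. \tag{1}$$

This is in general a mixture of exponentially many Dirichlet distributions. When some $a_i<1$ it need not be log-concave. That case includes Jeffreys' prior and every fine discretization of a Dirichlet process.

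**Motivation** The difficulty is not specific to graphs. Density (1) arises whenever a sample is seen if it falls in a chosen window and is otherwise only reported as missed. If the windows are nested, this is right censoring, and the posterior is explicit (Susarla and Van Ryzin, 1976). A learning agent produces overlapping windows, chosen adaptively.

**Related settings** Dickey et al. (1987) express the moments of (1) through multiple hypergeometric functions. Closed forms exist for grouped or nested sets. Beyond those, one uses Gibbs or importance sampling (Doss, 1994; Tian et al., 2003), for which we know no polynomial bound. If all $a_i\ge1$, log-concave methods give approximate samples (Kalai and Vempala, 2002; Lovász and Vempala, 2007). Products of linear forms also appear in topic models, where Sontag and Roy (2011) prove that posterior sampling is NP-hard in a restricted regime, and Arora et al. (2016) give guarantees for well-conditioned likelihoods. Tsuchiya et al. (2020) use rejection sampling for Thompson sampling in partial monitoring, with Gaussian proposals. Our proposal is closer to the maximum-entropy method of Barvinok and Hartigan (2010). For polytope volumes, its general guarantee loses a factor exponential in the number of constraints (Barvinok and Rudelson, 2021).

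On the learning side, Thompson sampling for semi-bandits has been analyzed with Beta or Gaussian sampling distributions (Wang and Chen, 2018; Perrault et al., 2020). Square-root regret is known for many probing problems with independent items (Agarwal et al., 2024; Zhuo and Nagarajan, 2026). Polylogarithmic Bayesian regret is known for confidence-bound policies in multi-armed and linear bandits (Lai, 1987; Atsidakou et al., 2023).

**Our contributions** Our main result, Theorem 1, shows that (1) is tractable whenever the sets $S_j$ share a category with parameter at least one. Nothing else is assumed about the sets or the other parameters. In a search problem, the event "the hider is not in the graph" is such a category. A change of measure extends the result to priors that exclude this event (Theorem 2). To our knowledge, these are the first polynomial-time samplers for arbitrary windows outside the log-concave range.

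We then bound the Bayesian regret of Thompson sampling (Theorem 3). If the hider may be absent and the vertices have total prior mass $\theta$, the regret is $\tilde O(n(1+\theta))$ on every DAG. For $\theta=1$ this is optimal up to logarithmic factors (Theorem 4).

## 2 Background

Vertices are called *arms* and form the set $[n]$. We write $v(A)\triangleq\sum_{i\in A}v_i$. A *search* $\mathbf s$ is a nonempty sequence of distinct arms in which each arm follows all its in-neighbors. Its prefix of length $k$ is $\mathbf s[k]$. Examining arm $i$ costs $c_i\in(0,1]$, and $\kappa\triangleq\min_i c_i$.

For $\mathbf v\in\mathbb R_+^n$ with $v([n])\le1$, the expected cost of a search, its *yield*, and the best yield are

$$C_{\mathbf v}(\mathbf s)\triangleq\sum_k c_{s_k}\big(1-v(\mathbf s[k-1])\big),\qquad \rho_{\mathbf v}(\mathbf s)\triangleq\frac{v(\mathbf s)}{C_{\mathbf v}(\mathbf s)},\qquad \rho_{\mathbf v}\triangleq\max_{\mathbf s}\rho_{\mathbf v}(\mathbf s).$$

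Thus $\rho$ is the inverse of the objective $J$ of Perrault et al., and $\kappa\le C_{\mathbf v}(\mathbf s)\le c(\mathbf s)\le n$.

**Fact 1** (Perrault et al., 2019, Theorem 1). *Any linear extension of the DAG that minimizes $\sum_k v_{s_k}c(\mathbf s[k])$ has a prefix of yield $\rho_{\mathbf v}$.*

We denote this prefix by $\mathrm{Oracle}(\mathbf v)$. It is computable in polynomial time whenever the scheduling problem is, for instance on series-parallel orders (Lawler, 1978).

### 2.1 Protocol

In round $t$, independently of the past, the hider is at arm $i$ with probability $w_i$. It is in an unsearchable category $0$ with probability $w_0\triangleq1-w([n])$. The agent selects a search $\mathbf s_t$ and follows it until it finds the hider (a *hit*) or exhausts it (a *miss*).

Let $\tau$ be the round in which the total cost first exceeds $B$. The expected number of hits before round $\tau$ is $F_B(\pi)$. Its maximum over policies that know $\mathbf w$ is $F_B^\star$, and the regret is $R_B(\pi)\triangleq F_B^\star-F_B(\pi)$. The *Bayesian regret* $\mathbb E R_B(\pi)$ is its average over the prior.

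### 2.2 Priors

Fix any $\alpha_1,\dots,\alpha_n>0$, with sum $\theta$. We consider two priors.

- The **closed prior** sets $w_0=0$ and $(w_1,\dots,w_n)\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_n)$. This is the proposal of Perrault et al.
- The **open prior** sets $(w_0,\dots,w_n)\sim\mathrm{Dir}(1,\alpha_1,\dots,\alpha_n)$.

Suppose that $t$ rounds produced $h_i$ hits at each arm $i$, and $m$ misses. Put $a_0\triangleq1$ and $a_i\triangleq\alpha_i+h_i$. Let $S_j\subseteq\{0,\dots,n\}$ be the complement of the $j$-th failed search, so that $0\in S_j$. For every policy, the open posterior is (1), and the closed posterior is (1) with category $0$ deleted.

**Example 1.** Take the closed prior on three unconstrained arms. If the searches $(1)$ and $(2)$ both fail, the likelihood is $(w_2+w_3)(w_1+w_3)$. The posterior is already a mixture of four Dirichlet distributions.

We count operations on real numbers, including the generation of a uniform or Gamma variable, at unit cost.

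## 3 Posterior sampler

This section does not involve the DAG or the costs.

### 3.1 Envelope design

Let $Q_0$ be the law of independent variables $g_i\sim\mathrm{Gamma}(a_i,1)$, for $0\le i\le n$, and let

$$Z\triangleq\mathbb E_{Q_0}\prod_{j=1}^m g(S_j).$$

Under $Q_0$, the normalized vector $\mathbf g/\sum_i g_i$ is Dirichlet and independent of $\sum_i g_i$. It therefore suffices to sample from $Z^{-1}\prod_j g(S_j)\,dQ_0$ and normalize.

For multipliers $\lambda_j>0$ with $\sum_j\lambda_j<1$, define

$$r_i\triangleq1-\sum_{j:\,i\in S_j}\lambda_j,\qquad U(\boldsymbol\lambda)\triangleq e^{-m}\prod_j\lambda_j^{-1}\prod_i r_i^{-a_i}.$$

Let $Q_{\boldsymbol\lambda}$ be the law of independent Gamma variables with shapes $a_i$ and rates $r_i$. Comparing densities gives

$$\prod_j g(S_j)\,dQ_0=U(\boldsymbol\lambda)\prod_j\Big(\lambda_j g(S_j)\,e^{1-\lambda_j g(S_j)}\Big)\,dQ_{\boldsymbol\lambda}. \tag{2}$$

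Since $ye^{1-y}\le1$, this defines a rejection sampler with acceptance probability $Z/U(\boldsymbol\lambda)$. The function $\log U$ is convex, so the best multipliers can be found efficiently.

One might expect every miss to cost a constant factor in acceptance probability. Without a common category this does happen: $m$ disjoint singletons with $a_i=1$ give $U/Z\ge(4/e)^m$ for all multipliers. A single common category removes the exponential loss.

**Theorem 1.** *Let $a_0\ge1$ and $a_1,\dots,a_n>0$. Let $S_1,\dots,S_m$ be any subsets of $\{0,\dots,n\}$ containing $0$. With $H\triangleq m+\sum_{i=0}^n a_i$,*

$$Z\ \le\ \min_{\boldsymbol\lambda}U(\boldsymbol\lambda)\ \le\ 9H^2Z.$$

The proof is in Appendix A. We sort the categories by their rates $r_i$ and build a fictitious data set of *nested* misses with the same optimal proposal. Its posterior is explicit and is dominated by that proposal. Under this posterior, we bound the loss caused by each true miss by a sum over the arms it examined. The common category gives

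$$\sum_{j:\,i\notin S_j}\lambda_j=r_i-r_0\le r_i, \tag{3}$$

which makes these losses add up to a telescoping series.

### 3.2 Algorithm and guarantees

> **Algorithm 1: Sample**
>
> 1. Compute $\boldsymbol\lambda$ with $U(\boldsymbol\lambda)\le2\min U$.
> 2. Draw $\mathbf g\sim Q_{\boldsymbol\lambda}$. Set $\mathbf g'=\mathbf g$, and for the closed prior reset $g'_0=0$.
> 3. With probability $\prod_j\lambda_j g'(S_j)\,e^{1-\lambda_j g(S_j)}$, output $\mathbf g'/\sum_i g'_i$. Otherwise return to step 2.

**Theorem 2.** *After $t$ rounds, let $H=1+\theta+t$. The output of Algorithm 1 has exactly the posterior law. Step 1 takes time polynomial in $n$ and $H$, and each proposal takes $O(n(t+1))$ operations.*

1. *For the open prior, after **every** history, the expected number of proposals is at most $18H^2$.*
2. *For the closed prior, it is at most $18H^2(1+t/\theta)M_t$, where $M_t$ is the Bayes factor of the open prior against the closed one. If $\mathbf w$ is drawn from the closed prior, then for **every** policy and every $\delta>0$,*
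$$\mathbb EM_t\le1\qquad\text{and}\qquad\mathbb P\Big[\sup_t M_t>1/\delta\Big]\le\delta.$$

The proof is in Appendix B. The number of proposals depends on the prior only through $\theta$, however many arms there are and however small the $\alpha_i$. The second statement says that the closed posterior can be slow to sample only if the data strongly suggest that the hider is sometimes absent.

Theorem 1 also gives an approximation scheme for the normalizing constant. Since $Z$ equals $U(\boldsymbol\lambda)$ times the acceptance probability, $O(H^2/\varepsilon^2)$ proposals estimate it within a factor $1\pm\varepsilon$ with constant probability. The open posterior mean of $w_i$ is $a_iZ(\mathbf a+\mathbf e_i)/(HZ(\mathbf a))$, so it can be estimated to relative accuracy too.

## 4 Online search-and-stop

We now assume that costs are known and deterministic. Let

$$T\triangleq\lfloor B/\kappa\rfloor+1,\qquad L\triangleq3\log\big(2nT(1+\theta)/\kappa\big),\qquad\varepsilon\triangleq e^{-L}.$$

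Let $\mathbf s(\mathbf v)$ be the prefix of $\mathrm{Oracle}(\mathbf v)$ formed by the arms that are reached with probability at least $\varepsilon$ under $\mathbf v$.

> **Algorithm 2: Thompson sampling for search-and-stop ($\pi_{\rm TS}$)**
>
> In each round:
> 1. Draw $\tilde{\mathbf w}$ from the posterior with Algorithm 1.
> 2. With probability $\kappa/c(\mathbf s(\tilde{\mathbf w}))$, select $\mathbf s(\tilde{\mathbf w})$. Otherwise return to step 1.

Step 2 compensates for the fact that long searches use more of the budget. A round needs at most $n/\kappa$ posterior samples and oracle calls in expectation.

### 4.1 Analysis

**Theorem 3.** *On every DAG, under the open prior,*

$$\mathbb ER_B(\pi_{\rm TS})=O\big(n(1+\theta)L^5\big).$$

*Moreover, under either prior,*

$$\mathbb ER_B(\pi_{\rm TS})=O\Big(L^3\sqrt{\min\{n,1+\theta\}\,B\,\mathbb E\rho_{\mathbf w}}+nL^5\Big).$$

*The implied constants are absolute.*

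The quantity $B\rho_{\mathbf w}$ is within one of $F_B^\star$. For comparison, the logarithmic bound of Perrault et al. involves the inverse gaps between searches, and their gap-free bound grows as $\sqrt B$. Their bounds hold for every $\mathbf w$ and allow unknown costs, so ours do not imply them.

The proof is in Appendix C. It starts from the confidence-set argument of Russo and Van Roy (2014). The reverse amortization of Wang and Chen (2017) then lets us charge an arm only when a small increase in its probability would change the slope of the optimal yield. This slope is monotone, so it can change much only on a set of small prior probability. That last step is in the spirit of the isolation arguments of smoothed analysis (Beier and Vöcking, 2006).

### 4.2 Tightness of our bounds

Some power of $H$ is needed in Theorem 1. If $0$ is the only category and $a_0=1$, then $Z=m!$ and $\min U=e^{-m}(m+1)^{m+1}$, whose ratio has order $\sqrt H$.

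The linear dependence on $n$ in Theorem 3 is also needed.

**Theorem 4.** *Take the edgeless graph with unit costs, $n$ a multiple of $6$, and the open prior with $\alpha_i=1/n$. For every $B\ge n$ and every policy, $\mathbb ER_B(\pi)\ge n/72-2$.*

The proof is in Appendix D.

## 5 Conclusion and future work

We showed that the Dirichlet posterior of a search problem can be sampled exactly and efficiently, and we bounded the regret of the resulting policy. Three questions remain. We have not proved polylogarithmic regret for the closed prior. We do not know whether the factor $1+\theta$ in Theorem 3 is necessary. Finally, our regret bounds are Bayesian, and bounds for each fixed $\mathbf w$ may require a modified policy, as in other high-dimensional semi-bandits (Zhang and Combes, 2021).

## A Proof of Theorem 1

The inequality $Z\le U$ follows from (2), and the case $m=0$ is trivial. Let $\psi$ be the digamma function and $f(y)\triangleq\log y-\psi(y)$. We use the classical bounds

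$$0<f(y)\le\frac1y,\qquad 0<-f'(y)\le\frac1{2y^2}+\frac1{6y^3},\qquad f(1)<0.58. \tag{4}$$

The function $\log U$ tends to infinity at the boundary of its domain. Fix a minimizer $\boldsymbol\lambda$ and put $\mu_i\triangleq a_i/r_i$. The first-order conditions are

$$\lambda_j\,\mu(S_j)=1\quad\text{for all }j. \tag{5}$$

By (3), we can relabel the arms so that $r_0\le r_1\le\dots\le r_n\le r_{n+1}\triangleq1$. Let $H_i\triangleq\mu_0+\dots+\mu_i$. By (5),

$$H_n=\sum_i\mu_ir_i+\sum_j\lambda_j\mu(S_j)=H.$$

For $i\ge1$, put $k_i\triangleq r_iH_{i-1}$. Then $k_i\ge r_0\mu_0=a_0\ge1$ and $a_i+k_i=r_iH_i$.

### A.1 A nested comparison law

Take independent variables $G_n\sim\mathrm{Gamma}(H,1)$ and $V_i\sim\mathrm{Beta}(a_i,k_i)$. For $i=n,\dots,1$, set

$$g_i=V_iG_i,\qquad G_{i-1}=(1-V_i)G_i,$$

and finally $g_0=G_0$. Let $P$ be the law of $\mathbf g$. Its normalization is a generalized Dirichlet law (Connor and Mosimann, 1969). We have $G_i=g_0+\dots+g_i$. Since $\mathbb EV_i=\mu_i/H_i$, we also have $\mathbb E_Pg_i=\mu_i$.

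**Lemma 1.** $dP/dQ_{\boldsymbol\lambda}\le1/r_0$.

*Proof.* Let $m_i\triangleq(r_{i+1}-r_i)H_i\ge0$. The map $(G_n,V_1,\dots,V_n)\mapsto\mathbf g$ has Jacobian $G_1\cdots G_n$. Using $r_0H_0=a_0$, we obtain

$$\frac{dP}{dQ_0}=\prod_{i=0}^n\frac{\Gamma(r_iH_i)}{\Gamma(r_{i+1}H_i)}\,G_i^{m_i},\qquad \frac{dQ_{\boldsymbol\lambda}}{dQ_0}=\prod_{i=0}^n r_i^{a_i}\,e^{m_iG_i/H_i}.$$

The function $y\mapsto y^{m_i}e^{-m_iy/H_i}$ is largest at $y=H_i$. Summation by parts gives

$$-\sum_i a_i\log r_i=\sum_iH_i\,(r_{i+1}\log r_{i+1}-r_i\log r_i).$$

Hence

$$\begin{aligned}\log\frac{dP}{dQ_{\boldsymbol\lambda}}&\le\sum_i\Big(\log\frac{\Gamma(r_iH_i)}{\Gamma(r_{i+1}H_i)}+m_i\log H_i-m_i-a_i\log r_i\Big)\\&=\sum_i\int_{r_iH_i}^{r_{i+1}H_i}f(y)\,dy\ \le\ \sum_i\log\frac{r_{i+1}}{r_i}=\log\frac1{r_0}.\qquad\square\end{aligned}$$

### A.2 The loss caused by one miss

For $i\ge1$, define

$$\ell_i\triangleq\log\frac{H_i}{H_{i-1}},\qquad\delta_i\triangleq\frac1{k_i}-\frac1{a_i+k_i}=\frac1{r_i}\Big(\frac1{H_{i-1}}-\frac1{H_i}\Big).$$

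By telescoping,

$$\sum_i\ell_i=\log\frac H{\mu_0},\qquad\sum_i\delta_i\le\frac1{r_0\mu_0}\le1. \tag{6}$$

For $S\ni0$, let $F\triangleq g(S)/G_n$, which has mean $\mu(S)/H$ under $P$. Its Jensen gap is

$$\mathrm{gap}(S)\triangleq\log\mathbb E_PF-\mathbb E_P\log F\ge0.$$

**Lemma 2.** *For every $S\ni0$,*

$$\mu(S)\,\mathrm{gap}(S)\le\sum_{i\notin S}\frac{2\ell_i+\frac{10}9\delta_i}{r_i}.$$

*Proof.* Let $F_i\triangleq g(S\cap\{0,\dots,i\})/G_i$. Then $F_0=1$, $F_n=F$, and

$$F_i=V_i\,\mathbb I\{i\in S\}+(1-V_i)F_{i-1},$$

with $V_i$ independent of $F_{i-1}$. Let $x_i\triangleq\exp(\mathbb E\log F_i)\in(0,1]$, and consider the potential

$$\Psi_i\triangleq\mu(S\cap\{0,\dots,i\})-H_ix_i+\frac1{r_i}\log\frac1{x_i},\qquad\Psi_0=0.$$

Fix $i\ge1$ and abbreviate $a=a_i$, $k=k_i$, $V=V_i$, $x=x_{i-1}$ and $x'=x_i$. Since $r_i\ge r_{i-1}$ and $x\le1$,

$$r_i(\Psi_i-\Psi_{i-1})\le a\,\mathbb I\{i\in S\}+kx-(a+k)x'+\log(x/x'). \tag{7}$$

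*Step 1: if $i\in S$, the right side of (7) is at most $0$.* Let $X\triangleq V+(1-V)x\in[x,1]$ and $\hat x\triangleq1/\mathbb E[1/X]$. The map $y\mapsto\log(V+(1-V)e^y)$ is convex. Two applications of Jensen's inequality therefore give $x'\ge\exp(\mathbb E\log X)\ge\hat x$.

For smooth $\phi$, integration by parts against the Beta density gives

$$\mathbb E\big[((a+k)V-a)\,\phi(V)\big]=\mathbb E\big[V(1-V)\,\phi'(V)\big].$$

With $\phi(V)=(1-x)/X$, this becomes

$$\frac{a+kx}{\hat x}=a+k+\mathbb E\frac{(X-x)(1-X)}{X^2}\le a+k+\frac1{\hat x}-\frac x{\hat x^2}.$$

The inequality uses $1-X\le1$ and $\mathbb E[X^{-2}]\ge\hat x^{-2}$. Multiplying by $\hat x$, and then using $x'\ge\hat x$, we get

$$a+kx\le(a+k)\hat x+1-\frac x{\hat x}\le(a+k)x'+\log\frac{x'}x.$$

*Step 2: if $i\notin S$, the right side of (7) is at most $\frac32\ell_i+\frac56\delta_i$.* In this case

$$x'=x\,e^{\psi(k)-\psi(a+k)}=x\,\frac k{a+k}\,e^{-\zeta},\qquad\zeta\triangleq f(k)-f(a+k).$$

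By (4), $0\le\zeta\le(\frac12+\frac1{6k})\delta_i$. The right side of (7) equals $kx(1-e^{-\zeta})+\ell_i+\zeta$, which is at most $\ell_i+(k+1)\zeta$. The claim follows from $k\ge1$ and $k\delta_i=1-e^{-\ell_i}\le\ell_i$.

Summing over $i$ gives

$$\mu(S)\big(1-e^{-\mathrm{gap}(S)}\big)=\mu(S)-Hx_n\le\Psi_n\le\sum_{i\notin S}\frac{\frac32\ell_i+\frac56\delta_i}{r_i}. \tag{8}$$

*Step 3: $\mathrm{gap}(S)<0.58$.* Replace $V_i$ by a $\mathrm{Beta}(r_0\mu_i,r_0H_{i-1})$ variable, which has the same mean. The ratio of the old density to the new one is proportional to $y^p(1-y)^q$ with $p,q\ge0$. The old density thus exceeds the new one exactly on an interval, unless they coincide. It follows that the replacement cannot decrease the expectation of a convex function: subtract from that function its chord over the interval.

Since $F$ is affine in each $V_i$, replacing all of them preserves $\mathbb EF$ and cannot decrease $-\mathbb E\log F$. Afterwards $\mathbf g/G_n\sim\mathrm{Dir}(r_0\boldsymbol\mu)$. As $r_0\mu(S)\ge a_0\ge1$,

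$$\mathrm{gap}(S)\le f(r_0\mu(S))-f(r_0H)\le f(1)<0.58.$$

Finally, $y\le\frac43(1-e^{-y})$ on $[0,0.58]$, so (8) proves the lemma. $\square$

### A.3 Summing over the misses

By Lemma 2, together with (5), (3) and (6),

$$\sum_j\mathrm{gap}(S_j)\le\sum_{i\ge1}\Big(2\ell_i+\frac{10}9\delta_i\Big)\frac{\sum_{j:\,i\notin S_j}\lambda_j}{r_i}\le2\log\frac H{\mu_0}+\frac{10}9.$$

Let $y_j\triangleq\lambda_jg(S_j)$. By (5), $\mathbb E_Py_j=1$ and $\mathbb E_P\log y_j=-f(H)-\mathrm{gap}(S_j)$. Also $mf(H)\le1$. By (2), Lemma 1 and Jensen's inequality,

$$\frac Z{U(\boldsymbol\lambda)}\ge r_0\,\mathbb E_P\prod_jy_je^{1-y_j}\ge r_0\exp\Big(\sum_j\mathbb E_P\log y_j\Big)\ge e^{-19/9}\,\frac{r_0\mu_0^2}{H^2}.$$

We conclude with $r_0\mu_0^2=a_0\mu_0\ge1$ and $e^{19/9}<9$. $\square$

*Remark (imperfect detection).* Theorem 1 remains true if the indicator of each $S_j$ is replaced by a vector $\mathbf z_j\in[0,1]^{n+1}$ with $z_{j,0}=1$, and $r_i=1-\sum_j\lambda_jz_{j,i}$. Indeed, the left side of Lemma 2 is convex in $\mathbf z$, by joint convexity of $(x,y)\mapsto x\log(x/y)$. The right side, with weights $1-z_i$, is affine. The lemma thus extends from the vertices of the cube, and the rest of the proof is unchanged.

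## B Proof of Theorem 2

*Step 1 of the algorithm.* By (5), the minimizer satisfies $\lambda_j\ge1/H$ and $r_0=a_0/\mu_0\ge1/H$. On the simplex defined by these inequalities, $\log U$ is convex and its partial derivatives are bounded by $H^2$. Projected gradient descent therefore reaches additive error $\log2$ in polynomial time.

*Exactness.* By (2), an accepted $\mathbf g$ has law proportional to $\prod_jg'(S_j)\,dQ_0$. Its normalization in step 3 has the posterior law, as explained in Section 3.1.

*Number of proposals.* For the open prior, the acceptance probability is $Z/U(\boldsymbol\lambda)\ge1/(18H^2)$. For the closed prior it is $Z^\circ/U(\boldsymbol\lambda)$, where

$$Z^\circ\triangleq\mathbb E_{Q_0}\prod_jg(S_j\setminus\{0\}).$$

Write $(x)_k$ for the rising factorial. The marginal likelihoods under the open and closed priors are, respectively,

$$\frac{Z\prod_i(\alpha_i)_{h_i}}{(\theta+1)_t}\qquad\text{and}\qquad\frac{Z^\circ\prod_i(\alpha_i)_{h_i}}{(\theta)_t}.$$

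Their ratio is $M_t$, so $Z/Z^\circ=(1+t/\theta)M_t$. This gives the stated bound.

Finally, $M_{t+1}/M_t$ is the ratio of the two predictive probabilities of the next outcome, given the history and the selected search. Under the closed prior, its conditional mean is at most one. So $(M_t)$ is a nonnegative supermartingale with $M_0=1$, and Ville's inequality completes the proof. $\square$

## C Proof of Theorem 3

### C.1 Budget and search length

Every round costs at least $\kappa$, so $\tau\le T$. Let $\Delta(\mathbf s)\triangleq\rho_{\mathbf w}C_{\mathbf w}(\mathbf s)-w(\mathbf s)\in[0,n/\kappa]$.

**Lemma 3.** *For every $\mathbf w$ and every policy,*

$$\rho_{\mathbf w}B-1-\mathbb E\sum_{t\le\tau}\Delta(\mathbf s_t)\ \le\ \mathbb E\sum_{t\le\tau}w(\mathbf s_t)-1\ \le\ F_B(\pi)\ \le\ \rho_{\mathbf w}B.$$

*In particular, $\rho_{\mathbf w}B-1\le F_B^\star\le\rho_{\mathbf w}B$.*

*Proof.* The event $\{t\le\tau\}$ is determined before round $t$. So $\mathbb E\sum_{t\le\tau}C_{\mathbf w}(\mathbf s_t)$ is the expected total cost, which exceeds $B$. Likewise, $\mathbb E\sum_{t\le\tau}w(\mathbf s_t)$ is the expected number of hits, of which at most one occurs in round $\tau$.

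For the last inequality, cut each search at the last arm affordable with the remaining budget. The cut searches keep all hits before round $\tau$, cost at most $B$ in total, and have yield at most $\rho_{\mathbf w}$. The lower bound on $F_B^\star$ follows by always selecting $\mathrm{Oracle}(\mathbf w)$. $\square$

Let $\Lambda\triangleq4+4\log_2(1/\varepsilon)=O(L)$.

**Lemma 4.** *If $\mathbf v\ne0$ and $\mathbf s=\mathbf s(\mathbf v)$, then $c(\mathbf s)\le\Lambda C_{\mathbf v}(\mathbf s)$ and $\rho_{\mathbf v}-\rho_{\mathbf v}(\mathbf s)\le\varepsilon/\kappa$.*

*Proof.* Let $\mathbf o=\mathrm{Oracle}(\mathbf v)$ and $p_k=1-v(\mathbf o[k-1])$. Every prefix of $\mathbf o$ has yield at most $\rho_{\mathbf v}$, with equality for $\mathbf o$. By subtraction, $\rho_{\mathbf v}\sum_{j\ge k}c_{o_j}p_j\le p_k$.

For each $l\ge0$, the arms with $p_j\in(2^{-l-1},2^{-l}]$ therefore cost at most $2/\rho_{\mathbf v}$ together. Hence $\rho_{\mathbf v}c(\mathbf s)\le\Lambda/2$. If $v(\mathbf s)\ge1/2$, then $\rho_{\mathbf v}C_{\mathbf v}(\mathbf s)\ge1/2$ and the first claim follows. Otherwise $c(\mathbf s)\le2C_{\mathbf v}(\mathbf s)$ directly.

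The second claim follows from $\rho_{\mathbf v}C_{\mathbf v}(\mathbf s)\le v(\mathbf o)\le v(\mathbf s)+\varepsilon$. $\square$

### C.2 High-probability events

Fix a round $t$. Let $\tilde{\mathbf w}$ be the retained sample, $\mathbf s=\mathbf s(\tilde{\mathbf w})$, and $\mathbf s^\star=\mathbf s(\mathbf w)$. Given the history, $(\mathbf w,\tilde{\mathbf w})$ is distributed as two independent posterior draws, reweighted by $1/c(\mathbf s)$.

Let $N_i$ be the number of earlier selected searches containing $i$, and $h_i$ the number of earlier hits at $i$. Let $\mathcal C_t$ be the set of $\mathbf v$ such that

$$|h_i-N_iv_i|\le\sqrt{2N_iv_iL}+L\quad\text{for all }i\in[n].$$

For the open prior we also require $v_0\ge\varepsilon$.

Apply Bernstein's inequality with a union bound over arms and counts. Since $w_0\sim\mathrm{Beta}(1,\theta)$ under the open prior,

$$\mathbb P[t\le\tau,\ \mathbf w\notin\mathcal C_t]\le(2nT+1+\theta)e^{-L}.$$

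The corresponding probability for $\tilde{\mathbf w}$ is at most $n/\kappa$ times larger. By the choice of $L$, these two events contribute at most $1$ to $\mathbb E\sum_{t\le\tau}\Delta(\mathbf s_t)$.

For a bounded function $Y$ of $(\mathbf w,\tilde{\mathbf w})$ and the history, let $Y'$ be its value with $\mathbf w$ and $\tilde{\mathbf w}$ exchanged, and define

$$\Sigma[Y]\triangleq\mathbb E\sum_{t\le\tau}\mathbb I\{\mathbf w,\tilde{\mathbf w}\in\mathcal C_t\}\,c(\mathbf s)\,Y.$$

The factor $c(\mathbf s)$ cancels the reweighting, so $\Sigma[Y]=\Sigma[Y']$. Put $\gamma\triangleq\rho_{\mathbf w}-\rho_{\mathbf w}(\mathbf s)\ge0$. Since $\Delta(\mathbf s)\le c(\mathbf s)\gamma$, Lemma 3 gives

$$\mathbb ER_B(\pi_{\rm TS})\le2+\Sigma[\gamma]. \tag{9}$$

Let $\mathbf u\triangleq\tilde{\mathbf w}-\mathbf w$, $\xi\triangleq\sum_{i\in\mathbf s}|u_i|$, and $\eta_i\triangleq3\sqrt{L/\max\{N_i,1\}}$. Suppose that $\mathbf w,\tilde{\mathbf w}\in\mathcal C_t$. Then $x=\sqrt{N_i\tilde w_i}$ and $y=\sqrt{N_iw_i}$ satisfy $|x^2-y^2|\le\sqrt{2L}(x+y)+2L$, which forces $|x-y|\le3\sqrt L$. So $|\sqrt{\tilde w_i}-\sqrt{w_i}|\le\eta_i$, a bound that is trivial when $N_i=0$. With Cauchy–Schwarz and the harmonic series, we obtain

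$$|u_i|\le2\eta_i\sqrt{w_i}+\eta_i^2,\qquad\xi^2\le4\sum_{i\in\mathbf s}\eta_i^2,\qquad\sum_{t\le\tau}\sum_{i\in\mathbf s}\eta_i^2=O(nL^2). \tag{10}$$

### C.3 Symmetrization

Let $\beta_i$ be the total cost of the arms that follow $i$ in $\mathbf s$. Then $C_{\mathbf v}(\mathbf s)=c(\mathbf s)-\sum_{i\in\mathbf s}\beta_iv_i$, and the derivative of the yield in $v_i$ is

$$\partial_i\rho_{\mathbf v}(\mathbf s)=\mathbb I\{i\in\mathbf s\}\,\frac{1+\beta_i\rho_{\mathbf v}(\mathbf s)}{C_{\mathbf v}(\mathbf s)}. \tag{11}$$

Define

$$\tilde b_i\triangleq\partial_i\rho_{\tilde{\mathbf w}}(\mathbf s),\qquad b_i\triangleq\partial_i\rho_{\mathbf w}(\mathbf s^\star),\qquad q_i\triangleq\min\{\tilde b_i,\partial_i\rho_{\mathbf w}(\mathbf s)\}.$$

By Lemma 4,

$$c(\mathbf s)\rho_{\tilde{\mathbf w}}(\mathbf s)\le\Lambda,\qquad0\le c(\mathbf s)q_i\le c(\mathbf s)\tilde b_i\le2\Lambda^2. \tag{12}$$

We claim that

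$$\rho_{\tilde{\mathbf w}}(\mathbf s)-\rho_{\mathbf w}(\mathbf s)\le\sum_iu_i\tilde b_i+\frac{32\Lambda^3\xi^2}{c(\mathbf s)},\qquad\tilde b_i\le q_i+\frac{32\Lambda^3\xi}{c(\mathbf s)}. \tag{13}$$

If $\xi>1/(2\Lambda)$, both inequalities follow from (12). Otherwise $C_{\mathbf v}(\mathbf s)/c(\mathbf s)\ge1/(2\Lambda)$ on the segment from $\tilde{\mathbf w}$ to $\mathbf w$. On that segment, all second derivatives of $\mathbf v\mapsto c(\mathbf s)\rho_{\mathbf v}(\mathbf s)$ are at most $32\Lambda^3$ in absolute value, and Taylor's theorem gives (13).

By Lemma 4,

$$\gamma+\gamma'\le\big[\rho_{\tilde{\mathbf w}}(\mathbf s)-\rho_{\mathbf w}(\mathbf s)\big]+\big[\rho_{\mathbf w}(\mathbf s^\star)-\rho_{\tilde{\mathbf w}}(\mathbf s^\star)\big]+2\varepsilon/\kappa.$$

Apply (13) and its exchanged version, together with $xy\le x^+y^++(-x)^+(-y)^+$ for $x=u_i$ and $y=\tilde b_i-b_i$. This gives $\gamma+\gamma'\le X+X'$, where

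$$X\triangleq\sum_{i\in\mathbf s}u_i^+(q_i-b_i)^++\frac{64\Lambda^3\xi^2}{c(\mathbf s)}+\frac\varepsilon\kappa.$$

By symmetry, $\Sigma[\gamma]\le\Sigma[X]$. Using (10) and (12), we arrive at

$$\Sigma[\gamma]\le\Sigma[X_0]+O(nL^5),\qquad X_0\triangleq2\sum_{i\in\mathbf s}\eta_i\sqrt{w_i}\,(q_i-b_i)^+. \tag{14}$$

### C.4 The square-root bound

Let $\bar N_i\le T$ be the number of selected searches containing $i$ up to round $\tau$. Let $D$ be the number of arms with $w_i>1/T$. By (12) and Cauchy–Schwarz,

$$\Sigma[X_0]\le O(L^{5/2})\,\mathbb E\sum_i\sqrt{w_i\bar N_i}\le O(L^{5/2})\Big(n+\sqrt{\mathbb ED\cdot\mathbb E\textstyle\sum_iw_i\bar N_i}\Big).$$

Lemma 3 gives $\mathbb E\sum_iw_i\bar N_i\le B\,\mathbb E\rho_{\mathbf w}+1$.

Each arm counted by $D$ appears among $T$ independent draws from $\mathbf w$ with probability at least $1-1/e$. In the Pólya urn describing these draws, draw $k+1$ is a new category with probability at most $(1+\theta)/(1+\theta+k)$. Hence $\mathbb ED=O(L\min\{n,1+\theta\})$. With (9) and (14), this proves the second bound.

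### C.5 The polylogarithmic bound

Take the open prior. Doubling (14) and subtracting $\Sigma[\gamma]$ gives

$$\Sigma[\gamma]\le\Sigma[2X_0-\gamma]+O(nL^5). \tag{15}$$

Moreover, $c(\mathbf s)(2X_0-\gamma)\le\sum_{i\in\mathbf s}Y_i$, where

$$Y_i\triangleq c(\mathbf s)\Big(4\eta_i\sqrt{w_i}\,(q_i-b_i)^+-\frac\gamma n\Big)^+.$$

Fix $i$ and the coordinates $(w_j)_{j\notin\{0,i\}}$. This fixes $\bar z\triangleq w_i+w_0$. For $z\in[0,\bar z]$, let $\varphi(z)$ be the optimal yield when $w_i$ is replaced by $z$. By (11), the yield of each search is convex in $z$. So $\varphi$ is convex, and its right derivative $\varphi'$ takes values in $\{0\}\cup[1/n,\,2n/\kappa^2]$. Define

$$\Phi(z)\triangleq\begin{cases}\log\max\{\varphi'(z),\,1/(en)\}&\text{if }z<\bar z,\\ \log(2en/\kappa^2)&\text{if }z\ge\bar z.\end{cases}$$

This function is nondecreasing and right-continuous, with total increase $O(L)$.

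If $\mathbf w\in\mathcal C_t$, then $w_0\ge\varepsilon$, so $\mathbf s^\star$ is untruncated and optimal. Since $\varphi$ is almost surely differentiable at $w_i$, we then have $b_i=\varphi'(w_i)$.

Let $d\triangleq8n\eta_i\sqrt{w_i}$, and suppose that $Y_i>0$. Then $q_i>b_i$ and $\gamma<d(q_i-b_i)/2$. We claim that

$$\Phi(w_i+d)-\Phi(w_i)\ge\frac{q_i-b_i}{2q_i}. \tag{16}$$

If $w_i+d\ge\bar z$, the left side is at least $1$. Otherwise, convexity of the yield of $\mathbf s$ gives

$$\varphi(w_i+d)\ge\rho_{\mathbf w}(\mathbf s)+dq_i\ge\varphi(w_i)+d\,\frac{q_i+b_i}2,$$

so $\varphi'(w_i+d)\ge(q_i+b_i)/2$. If $b_i=0$, the left side of (16) is again at least $1$. If $b_i>0$, it is at least $\log\frac{q_i+b_i}{2b_i}\ge\frac{q_i-b_i}{q_i+b_i}$. This proves (16).

Combining (16) with (12),

$$Y_i\le16\Lambda^2\,\eta_i\sqrt{w_i}\,\Big(\Phi\big(w_i+8n\eta_i\sqrt{w_i}\big)-\Phi(w_i)\Big). \tag{17}$$

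The right side depends only on $\mathbf w$ and $N_i$. Each value of $N_i$ occurs at most once among the rounds with $i\in\mathbf s$. We may therefore sum (17) over the deterministic values $N_i=0,\dots,T-1$, and take expectations under the prior.

Given the other coordinates, $w_i/\bar z\sim\mathrm{Beta}(\alpha_i,1)$, so $w_i$ has density at most $\alpha_i/z$ at $z$. Also, $z<y\le z+8n\eta\sqrt z$ implies $\sqrt y-4n\eta\le\sqrt z<\sqrt y$. For fixed $\eta$, Fubini's theorem bounds the conditional expectation:

$$\begin{aligned}\mathbb E\Big[\eta\sqrt{w_i}\,\big(\Phi(w_i+8n\eta\sqrt{w_i})-\Phi(w_i)\big)\Big]&\le\alpha_i\eta\iint\mathbb I\{\sqrt y-4n\eta\le\sqrt z<\sqrt y\}\,\frac{dz}{\sqrt z}\,d\Phi(y)\\&\le8n\alpha_i\eta^2\cdot O(L).\end{aligned}$$

The values of $\eta^2$ sum to $O(L^2)$ over the counts, and the $\alpha_i$ sum to $\theta$. Hence $\Sigma[2X_0-\gamma]\le O(n\theta L^5)$. With (9) and (15), this proves the first bound. $\square$

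## D Proof of Theorem 4

Let $k=n/6$. Given its internal randomness, a policy examines a fixed sequence of (round, arm) pairs until its first hit. Each pair holds the hider with prior probability $1/(2n)$. The first $k$ examinations thus contain a hit with probability at most $k/(2n)$, and they find at most $k^2/(2n)$ hiders in expectation.

The remainder of the current round finds at most one more hider. Given $\mathbf w$, Lemma 3 shows that later rounds find at most $\rho_{\mathbf w}(B-k)$ in expectation, and that $F_B^\star\ge\rho_{\mathbf w}B-1$. Therefore

$$\mathbb ER_B(\pi)\ge k\,\mathbb E\rho_{\mathbf w}-\frac{k^2}{2n}-2.$$

Searching a single arm shows that $\rho_{\mathbf w}\ge\max_{i\in[n]}w_i\ge\sum_{i\in[n]}w_i^2$. The last sum has prior mean $(1+1/n)/6\ge1/6$. Hence $\mathbb ER_B(\pi)\ge n/36-n/72-2=n/72-2$. $\square$
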